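# Stabilization and Pole Placement by Action-Dependent Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Action-dependent policies (ADPs) let an agent use the control inputs of other agents as well as their states. They were recently introduced to improve multi-agent linear quadratic regulation, under the assumption that a stabilizing distributed gain already exists. We ask which graphs allow ADPs to stabilize every plant. For $N$ scalar, fully actuated agents with arbitrary coupling and an acyclic communication graph, the answer depends on what an edge carries. If it carries the sender's state, all $N(N-1)/2$ edges are needed. If it carries both the state and the action, a Hamiltonian path is necessary and sufficient, and the path attains every closed-loop spectrum that the complete acyclic graph attains. If it carries only the action, every two agents must be joined by a directed path of at most three edges. This forces $\Omega(N\log\log N)$ edges, and we show that $N\log_2N$ edges suffice. For vector agents with arbitrary block-diagonal actuation, we give an exact degree condition whose extreme cases are the two known complementary sparsity conditions.

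## 1 Introduction

Policy optimization for linear quadratic regulation (LQR) starts from a stabilizing policy. In a multi-agent system, the communication graph may admit no such policy, even if every agent directly controls its own state.

Liu, Jing and Wang [1] enlarged the class of distributed controllers by allowing each agent to use the current inputs of its neighbors in an acyclic *action dependency graph* (ADG). They found two *complementary sparsity conditions*, under which these action-dependent policies (ADPs) represent some dense gain and almost every gain, respectively. Feasibility is an assumption of their theory: some ordinary distributed gain must stabilize the plant [1, Assumption 2]. This leaves a basic question.

*Can action dependencies provide stability by themselves, and how many links does this take?*

Counting parameters does not answer it. An action is both a message and a physical input, so an agent that relays a signal also disturbs its own state. If it stabilizes that state, it distorts the signal. We show that three such relays in series can make stabilization impossible. We also show that the obstruction disappears when each relay sends its state along with its action.

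### 1.1 Main contributions

The first two contributions concern scalar, fully actuated agents that communicate over an acyclic graph. The positive results hold for every real plant matrix, with no genericity assumption, and all controllers are real and static.

- **A path suffices for states and actions together:** If each edge carries the sender's state and action, every plant can be stabilized if and only if the graph has a Hamiltonian path (Theorem 1). The path then assigns every spectrum that an arbitrary lower triangular gain assigns. With states alone, the complete acyclic graph is necessary (Proposition 1).

- **A three-hop barrier for actions alone:** If no states are exchanged, stabilizing every plant requires every two agents to be at most three hops apart (Theorem 2). Conversely, a recursive hub graph assigns the same spectra as arbitrary lower triangular gains (Theorem 3). The least number of action links is therefore superlinear, but at most $N\log_2N$ (Corollary 1).

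- **An exact condition for arbitrary actuation:** For vector agents, some of which may be unactuated, we characterize the graphs that stabilize all stabilizable plants whose unstable eigenvalues have geometric multiplicity at most $k$ (Theorem 4). The two conditions of [1] are the cases $k=1$ and $k$ unrestricted.

### 1.2 Related work

- **Action-dependent policies:** ADGs have been used to obtain optimality in finite Markov games [2] and in LQR [1]. Feeding forward the predecessor's input is also standard in vehicle platoons [3], whose dynamics have a special cascade form. We know of no earlier characterization of the ADP graphs that stabilize arbitrarily coupled plants.

- **Inverse eigenvalue problems:** Friedland [4] proved that a *complex* diagonal gain assigns any spectrum to any matrix. This fails over the reals. Ball, Gohberg, Rodman and Shalom [5] studied matrices with a prescribed upper triangular part. That setting corresponds to the complete acyclic graph, whose sufficiency we do not claim as new. Theorem 1 replaces its $N(N+1)/2$ real parameters by $3N-2$. We pass from local surjectivity at a nilpotent matrix to arbitrary spectra by scaling, an idea taken from the nilpotent-Jacobian method [6]. In that method, and in the theory of stable sparsity patterns [7], there is no given plant to overcome.

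- **Decentralized stabilization:** Fixed modes characterize stabilizability by *dynamic* decentralized controllers [8]. For networks of dynamic relays, [9] relates stabilizability to vertex cuts and geometric multiplicities. Theorem 4 is a static counterpart for ADPs. Its sufficiency part uses the classical reduction to a few generic input directions [10].

- **Spanners of a path:** The orders $N\log N$ and $N\log\log N$ for two-hop and three-hop shortcuts of a path are known [11, 12]. The counting in Corollary 1 comes from that literature. Its connection with stabilization is new here.

### 1.3 Organization and notation

**Organization:** Section 2 formulates the problem. Sections 3 and 4 treat communication with and without states. Section 5 treats arbitrary actuation, and Section 6 concludes. Proofs are in the appendices.

**Notation:** $\rho(\cdot)$ is the spectral radius, $e_i$ is the $i$th unit vector, and intervals such as $[p,q)$ consist of integers. All polynomials are real. Monic polynomials of a fixed degree are identified with their coefficient vectors. An edge $(i,j)$ carries information from agent $i$ to agent $j$.

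## 2 Preliminaries and problem formulation

### 2.1 Action-dependent policies

Following [1], consider $N$ agents with states in $\mathbb R^n$, inputs in $\mathbb R^m$, $m\le n$, and dynamics
$$x(t+1)=Ax(t)+Bu(t),\qquad B=\operatorname{blkdiag}(B_1,\dots,B_N).$$
The sensing graph $\mathcal G_S$ contains all self-loops, and the ADG $\mathcal G_A$ is acyclic. An ADP is a control law $u=-Kx+Lu$, where the blocks $K_{ij}$ and $L_{ij}$ vanish unless $(j,i)$ is an edge of $\mathcal G_S$ and $\mathcal G_A$, respectively. Let $\mathcal M$ be the set of resulting gains
$$\tilde K=(I-L)^{-1}K.$$
The action-dependent LQR problem of [1] is feasible exactly when $\rho(A-B\tilde K)<1$ for some $\tilde K\in\mathcal M$. We call the edges of $\mathcal G_A$ *action links*, and the non-loop edges of $\mathcal G_S$ *state links*.

### 2.2 One-way communication among scalar agents

The following assumption is in force until the end of Section 4.

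**Assumption 1.** We have $m=n=1$ and $B=I$. The state links and action links together form an acyclic graph, labeled so that every link $(i,j)$ has $i<j$.

Any invertible diagonal $B$ reduces to $B=I$, because $B\mathcal M=\mathcal M$. The matrix $A$ is unrestricted. In particular, it need not follow the communication graph.

Call $c\in[1,N)$ a *cut* of $A$ if $A_{vl}=0$ whenever $v\le c<l$. Call $A$ *lower irreducible* if it has no cut. The cuts divide $[1,N]$ into intervals, of lengths $N_1,N_2,\dots$. With respect to these intervals, $A$ is block lower triangular with lower irreducible diagonal blocks.

Every gain in $\mathcal M$ is lower triangular. Hence
$$\det(sI-A+\tilde K)=q_1q_2\cdots,\qquad q_l\text{ monic of degree }N_l.\tag{1}$$

**Definition 1.** The pair $(\mathcal G_S,\mathcal G_A)$ is *universal* if for every $A\in\mathbb R^{N\times N}$ some $\tilde K\in\mathcal M$ satisfies $\rho(A-\tilde K)<1$. It is *spectrally complete* if, for every $A$, every product of the form (1) is attained by some $\tilde K\in\mathcal M$.

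A spectrally complete pair can make every closed loop nilpotent (deadbeat), so it is universal.

**Question:** *Which pairs are universal or spectrally complete, and how few links can they have?*

### 2.3 Reduction to chain matrices

Given $1=j_0<j_1<\dots<j_r=N$, put $V_0=\{1\}$ and $V_k=(j_{k-1},j_k]$. A *chain matrix* is an $N\times N$ matrix $E$ whose nonzero entries are exactly at positions
$$(i_k,j_k),\qquad i_k\in V_{k-1},\quad k=1,\dots,r.$$
A *local assignment* for $E$ is a continuous map $\chi\mapsto F(\chi)\in\mathcal M$, defined for monic $\chi$ near $s^N$, such that $\det(sI-E+F(\chi))=\chi$.

**Lemma 1.** *Suppose that every chain matrix of order $N$ has a local assignment. Then, for every lower irreducible $A$ and every monic $q$ of degree $N$, some $\tilde K\in\mathcal M$ satisfies $\det(sI-A+\tilde K)=q$.*

*Proof.* See Appendix A. ∎

If this hypothesis holds for the graphs induced on every interval, then the pair is spectrally complete. Indeed, we can treat each diagonal block of $A$ separately and give zero weight to the links between blocks.

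## 3 Communication of states, with or without actions

All obstructions in Sections 3 and 4 come from the plants
$$A^{ij}=a\,(I+e_ie_j^\top+e_je_i^\top),\qquad i<j,\quad a\ge1+2\sqrt N.\tag{2}$$
In these plants every agent is unstable, and only agents $i$ and $j$ are coupled.

**Proposition 1 (States only).** *Under Assumption 1, a pair without action links is universal if and only if it has all $N(N-1)/2$ state links.*

**Theorem 1 (States and actions).** *Under Assumption 1, suppose that the state links and the action links are both the edges of one graph $\mathcal G$. The following statements are equivalent:*

1. *The pair is universal.*
2. *The pair is spectrally complete.*
3. *$\mathcal G$ has a directed Hamiltonian path.*

*Proofs.* See Appendix B. ∎

Thus every real matrix $A$ admits a deadbeat controller of the predecessor-following form
$$u_1=-K_{11}x_1,\qquad u_v=-K_{vv}x_v-K_{v,v-1}x_{v-1}+L_{v,v-1}u_{v-1}.\tag{3}$$
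With these links, the LQR problem of [1] is feasible for every $A$, including plants for which no policy with $L=0$ is stabilizing.

**Remark 1.** Acyclicity matters in Proposition 1, since a two-way star of $2N-2$ state links stabilizes every $A$. Large distinct local gains give the leaf subsystem a simple spectrum. The links from the center can then make the system controllable from the center's input, and the center applies full state feedback.

## 4 Communication of actions only

In this section, every agent senses only its own state.

### 4.1 A necessary condition

An agent with dynamics $x_v(t+1)=ax_v+u_v$ and control law $u_v=-K_{vv}x_v+y$ relays $y$ with transfer function $(s-a)/(s-a+K_{vv})$. Its open-loop pole thus becomes a zero of the relayed signal. Three such zeros constrain the closed-loop spectrum enough to prevent stability.

**Theorem 2 (Three-hop barrier).** *Under Assumption 1, suppose that there are no state links. If $i<j$ and $\mathcal G_A$ has no directed path of length at most three from $i$ to $j$, then $\rho(A^{ij}-\tilde K)>1$ for every $\tilde K\in\mathcal M$.*

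*Proof.* See Appendix C. ∎

**Example 1.** Take $N=5$, the plant $A^{15}$ with $a=6$, and the path $1\to2\to\dots\to5$. No stabilizing policy exists if the path carries only actions, by Theorem 2. None exists if it carries only states, by (6) below. If it carries both, take
$$u_1=-6x_1,\qquad u_2=-6x_2+u_1,\qquad u_v=-6x_v+6x_{v-1}+u_{v-1}\quad(v=3,4,5).$$
Then $x_5(t+1)=0$, $x_1(t+1)=6x_5(t)$, and $x_v(t+1)=-6x_1(t)$ for $v=2,3,4$. The state vanishes after three steps.

### 4.2 A sufficient condition

**Definition 2.** An ADG has the *hub property* if every interval $[p,q]$ contains an agent $h$ such that $(v,h)$ is an edge for all $v\in[p,h)$ and $(h,v)$ is an edge for all $v\in(h,q]$.

**Theorem 3.** *Under Assumption 1, if $\mathcal G_A$ has the hub property, then the pair is spectrally complete, even without state links.*

*Proof.* See Appendix D. ∎

**Corollary 1.** *For $N\ge2$, let $\ell_N$ be the least number of action links in a universal pair that satisfies Assumption 1 and has no state links. Then*
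$$\tfrac1{16}N\lfloor\log_2\log_2N\rfloor\le\ell_N\le N\log_2N.$$

*Proof.* See Appendix E. ∎

**Remark 2.** The plants (2) are not generic, but the obstructions affect their neighbors. Since $\rho>1$ for every policy, continuity shows that stabilizing parameters $(L,K)$ must diverge along any sequence of plants converging to an obstructed one.

## 5 Stabilization under arbitrary actuation

We now drop Assumption 1. The sensing graph may have cycles, $m\le n$ are arbitrary, and the blocks $B_i$ may be rank deficient or zero. Let $d_i$ be the in-degree of agent $i$ in $\mathcal G_A$, and let $\delta_i$ be the number of agents whose states it does not sense.

**Theorem 4.** *For each integer $k\ge1$, the following statements are equivalent:*

1. *$\mathcal M$ contains a stabilizing gain for every stabilizable $(A,B)$ such that $B$ is block diagonal and each eigenvalue of $A$ of modulus at least one has geometric multiplicity at most $k$.*
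2. *Every agent $i$ satisfies*
$$m\,d_i\ge\min\{k,\ n\delta_i\}.\tag{4}$$

*Proof.* See Appendix F. ∎

For $k=1$, (4) says that every agent without an incoming action link senses all states. Equivalently, every state reaches every agent through one sensing edge followed by a path in the ADG. This is complementary sparsity condition I of [1]. For $k\ge nN$, (4) is their condition II. So condition II, which was introduced to represent optimal gains, is already necessary for stabilizing all stabilizable plants.

**Corollary 2.** *For $m=n=1$ and $1\le k\le N$, the least total number of links for which statement 1 of Theorem 4 holds is $k(2N-k-1)$. Without action links it is $N(N-1)$.*

*Proof.* An agent with $d_i<k$ needs $d_i\ge\delta_i$, and hence at least $N-1$ incoming links. This applies to the first $k$ agents in a topological order of $\mathcal G_A$. Every other agent needs at least $k$ links. Equality holds if the first $k$ agents sense everything and the others receive their actions. Without action links, (4) forces every $\delta_i=0$. ∎

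## 6 Conclusion

Action dependencies can supply the stability that earlier work on action-dependent LQR assumed. For scalar, fully actuated agents with one-way communication, sending the action along with the state reduces the required graph from a complete one to a path. Actions alone require a superlinear but nearly linear number of links.

Two questions remain open. We have not closed the gap in Corollary 1, and we do not know whether a universal ADG without state links can have two agents at distance three. Also, our constructions use high gains and give no useful bound on the LQR cost of the resulting policies.

## Appendix A: Proof of Lemma 1 and auxiliary facts

*Proof of Lemma 1.* **Step 1: Selecting a chain.** Put $j_0=1$. While $j_{k-1}<N$, let $j_k$ be the last column in which one of the first $j_{k-1}$ rows of $A$ is nonzero. Lower irreducibility gives $j_k>j_{k-1}$. Let $i_k$ be the first row in which column $j_k$ is nonzero. Then $i_1=1$, and for $k\ge2$ the maximality of $j_{k-1}$ gives $j_{k-2}<i_k\le j_{k-1}$. Keeping only the entries $A_{i_kj_k}$ therefore gives a chain matrix $E$.

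**Step 2: Scaling away the other entries.** Define $w_1=0$ and
$$w_v=w_{i_k}+1-\eta N^k(j_k-v),\qquad v\in V_k,\quad k\ge1.$$
Choose $\eta>0$ so small that $|w_v-k|<1/2$ on each $V_k$. Put $\Theta=\operatorname{diag}(t^{w_v})$ and $A_t=t^{-1}\Theta^{-1}A\Theta$. The entries of $A_t$ are $A_{vl}t^{w_l-w_v-1}$.

Suppose $A_{vl}\ne0$ and $v\in V_{k-1}$. If $l\le j_{k-1}$, the exponent is negative. Otherwise $l\in V_k$, and the exponent equals
$$-\eta N^k(j_k-l)-\eta N^{k-1}(v-i_k).$$
This is negative if $l<j_k$. If $l=j_k$, then $v\ge i_k$, so it is negative except at $v=i_k$, where it is zero. Thus $A_t\to E$ as $t\to\infty$.

**Step 3: Returning to $A$.** Let $F$ be a local assignment for $E$ on a closed ball centered at $s^N$. On this ball, $\Phi_t(\chi)=\det(sI-A_t+F(\chi))$ converges uniformly to the identity map. Also $q_t(s)=t^{-N}q(ts)$ tends to $s^N$. For large $t$, the map $\chi\mapsto\chi-\Phi_t(\chi)+q_t$ therefore sends the ball into itself. Brouwer's theorem gives $\chi$ with $\Phi_t(\chi)=q_t$.

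Scalar multiplication and diagonal similarity preserve $\mathcal M$. Hence $\tilde K=t\Theta F(\chi)\Theta^{-1}$ belongs to $\mathcal M$, and $A-\tilde K$ has characteristic polynomial $q$. ∎

We use three elementary facts below.

**(F1)** Closing a scalar positive feedback loop around a realization with characteristic polynomial $p$ and strictly proper transfer function $G$ gives characteristic polynomial $p(1-G)$. This is the matrix determinant lemma and does not require minimality.

**(F2)** If $P_1,P_2$ are monic and coprime, the differential of $(P_1,P_2)\mapsto P_1P_2$ is invertible, since its matrix is the Sylvester matrix.

**(F3)** Let $\nu$ be monic of degree $e<\ell$ with simple real roots. As $C\to+\infty$, the polynomial $s^\ell-C\nu$ has $e$ roots tending to those of $\nu$. Its other roots are
$$C^{1/(\ell-e)}(\omega+o(1)),\qquad\omega^{\ell-e}=1.\tag{5}$$
For large $C$, all its roots are simple. The first $e$ roots and those with $\omega=\pm1$ are real.

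To prove (F3), note that the polynomial divided by $C$ tends to $-\nu$. If instead we substitute $\tau s$ for $s$, with $\tau=C^{1/(\ell-e)}$, and divide by $\tau^\ell$, it tends to $s^e(s^{\ell-e}-1)$. Apply Rouché's theorem near the roots of $\nu$ and near the roots of unity, respectively. A root that is alone in a disc centered on the real axis is real.

## Appendix B: Proofs of Proposition 1 and Theorem 1

**Necessity.** For every lower triangular $\tilde K$,
$$\operatorname{tr}\big[(A^{ij}-\tilde K)^2\big]=\sum_v(a-\tilde K_{vv})^2+2a(a-\tilde K_{ji}).\tag{6}$$
If $\tilde K_{ji}=0$, this is at least $2a^2>N$, so $\rho(A^{ij}-\tilde K)>1$. This proves necessity in Proposition 1.

If $\mathcal G$ has no Hamiltonian path, some edge $(i,i+1)$ is missing. Then $\tilde K_{i+1,i}=K_{i+1,i}+L_{i+1,i}K_{ii}=0$ for all policies. This proves that statement 1 of Theorem 1 implies statement 3.

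**Sufficiency.** By Lemma 1, it suffices to construct a local assignment of the form (3) for each chain matrix $E$. This also proves sufficiency in Proposition 1, because the resulting gains are lower triangular.

Let $E_k$ be the leading principal submatrix of $E$ of order $j_k$. We prove the following by induction on $k$.

> $E_k$ has a smooth local assignment $F_k$ of the form (3). Moreover, for each $i\in V_k$, the polynomial
> $$Q_{k,i}(s;\chi)=e_{j_k}^\top\operatorname{adj}(sI-E_k+F_k(\chi))\,e_i$$
> is nonzero at $s=0$ when $\chi=s^{j_k}$.

For $k=0$, take $F_0(\chi)=\chi(0)$, so that $Q_{0,1}=1$. For the inductive step, write $M=j_{k-1}$.

**Step 1: The control law.** Let the first $M$ agents use $F_{k-1}(P)$, where $P$ is near $s^M$. The transfer function of this subsystem from $x_{j_k}$ to $x_M$ is $Q(s;P)/P$, where $Q=E_{i_kj_k}Q_{k-1,i_k}$. By induction, $q_0=Q(0;s^M)\ne0$.

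For the agents in $V_k$, set
$$u_v=z_vx_v+y_v,\qquad y_{M+1}=c\,x_M,\qquad y_{v+1}=u_v-\zeta_vx_v\quad(M<v<j_k).$$
This law has the form (3). The rows of $E_k$ indexed by $V_k$ vanish, so $x_v=y_v/(s-z_v)$ and $y_{v+1}=(s-\zeta_v)x_v$. Put
$$\Pi=\prod_{v\in V_k}(s-z_v),\qquad\nu=\prod_{M<v<j_k}(s-\zeta_v).$$
By (F1), the closed-loop polynomial is
$$\chi=\Pi P-c\,\nu\,Q(s;P).\tag{7}$$

**Step 2: Solving (7).** For a monic $f$, write $f_\epsilon(s)=\epsilon^{\deg f}f(s/\epsilon)$, which is polynomial in $\epsilon$. Fix a monic $\bar\nu$ of degree $|V_k|-1$ with distinct positive roots, and substitute
$$P=\bar P_\epsilon,\quad\Pi=\bar\Pi_\epsilon,\quad\nu=\bar\nu_\epsilon,\quad\chi=\bar\chi_\epsilon,\quad c=-C\epsilon^{M+1}/q_0.$$
For $\epsilon\ne0$, equation (7) is equivalent to
$$\bar\chi=\bar\Pi\bar P+C\,\bar\nu\,Q(\epsilon s;\bar P_\epsilon)/q_0.\tag{8}$$
The right side is smooth also at $\epsilon=0$, where it equals $\bar\Pi\bar P+C\bar\nu$.

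By (F3), we can fix $C$ so that $s^{j_k}-C\bar\nu$ has simple roots, at least $|V_k|$ of which are real. None of its roots is zero or a root of $\bar\nu$. Let $\bar\Pi$ have $|V_k|$ of the real roots, and let $\bar P$ be the complementary factor. This solves (8) at $\epsilon=0$, $\bar\chi=s^{j_k}$.

By (F2) and the implicit function theorem, the solution extends smoothly to all nearby $(\epsilon,\bar\chi)$. Fix a small $\epsilon>0$. The roots $z_v$ remain real and simple, so they depend smoothly on $\chi$. This defines $F_k$. By continuity of the barred quantities, $P(0)$, $z_v$, $\zeta_v$ and $z_v-\zeta_v$ are all nonzero.

**Step 3: Nonvanishing.** Add an input to the state equation of $i\in V_k$. With $y_{M+1}=0$, its transfer function to $x_{j_k}$ is $\nu_i/\Pi$, where
$$\nu_{j_k}=\prod_{M<v<j_k}(s-z_v),\qquad
\nu_i=(z_i-\zeta_i)\prod_{M<v<i}(s-z_v)\prod_{i<v<j_k}(s-\zeta_v)\quad(i<j_k).$$
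Closing the loop multiplies this transfer function by $\Pi P/\chi$. Hence $Q_{k,i}=\nu_iP$, which is nonzero at $s=0$ by Step 2. This completes the induction. ∎

## Appendix C: Proof of Theorem 2

Here $K$ is diagonal. Put
$$\chi(s)=\det(sI-A^{ij}+\tilde K),\qquad p(s)=\det(sI-A^{ij}+K).$$
All roots of $p$ are real, because $A^{ij}-K$ is symmetric.

**Step 1: $\chi-p$ is divisible by $(s-a)^3$.** Let $\sigma=s-a$, $\Delta=\sigma I+K$ and $H=(\sigma I+\tilde K)^{-1}$. The matrix $H$ is lower triangular and has the same diagonal as $\Delta^{-1}$. The determinant lemma, applied to the rank-two coupling in (2), gives
$$\chi=\det\Delta\,(1-a^2H_{ii}H_{jj}-aH_{ji})=p-aH_{ji}\det\Delta.$$
Since $H=(\Delta-\sigma L)^{-1}(I-L)$ and $L$ is nilpotent,
$$\sigma H=I-(\Delta-\sigma L)^{-1}K=I-\sum_{l\ge0}\sigma^l(\Delta^{-1}L)^l\Delta^{-1}K.$$
The $(j,i)$ entry of the $l$th term is a sum over paths of length $l$ from $i$ to $j$, so it vanishes for $l\le3$. The denominator contributed by a path is a product of diagonal entries of $\Delta$ with distinct indices, and therefore divides $\det\Delta$. Thus $H_{ji}\det\Delta$ is a polynomial divisible by $\sigma^3$.

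**Step 2: Comparing the roots.** Suppose that all roots $\lambda_v$ of $\chi$ satisfy $|\lambda_v|\le1$. Let $\mu_v$ be the roots of $p$. By Step 1, $p(a)=\chi(a)\ne0$, and the first two logarithmic derivatives agree at $a$:
$$\sum_v(a-\mu_v)^{-l}=\sum_v(a-\lambda_v)^{-l},\qquad l=1,2.$$
Since $\mu/(a-\mu)=a/(a-\mu)-1$, it follows that
$$\sum_v\Big(\frac{\mu_v}{a-\mu_v}\Big)^2=\sum_v\Big(\frac{\lambda_v}{a-\lambda_v}\Big)^2\le\frac N{(a-1)^2}\le\frac14.$$
Every term on the left is nonnegative. Hence $2|\mu_v|\le|a-\mu_v|$, that is, $-a\le\mu_v\le a/3$ for all $v$.

However, $A^{ij}-K$ has a symmetric $2\times2$ direct summand with off-diagonal entry $a$. Its two eigenvalues differ by at least $2a$, a contradiction. ∎

## Appendix D: Proof of Theorem 3

The hub property passes to intervals. By Lemma 1, it suffices to construct a local assignment for a chain matrix $E$, and the case $N=1$ is trivial. Let $h$ be a hub of $[1,N]$. Besides the links at $h$, we use only links $(v-1,v)$, which exist by the hub property for intervals with two agents.

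**Step 1: Branches.** Let $\alpha\ge1$ be the least index with $j_\alpha\ge h$, and let $\beta$ be the greatest index with $i_\beta\le h$. Since $i_k\in V_{k-1}$, we have $\beta\in\{\alpha,\alpha+1\}$. We divide the agents other than $h$ into one or two *branches*. A branch has a left part $U$, a right part $W$, and a *bridge* $(i,j)$:

| Case | $U$ | $W$ | Bridge |
|---|---|---|---|
| $\beta=\alpha$ | $[1,h)$ | $(h,N]$ | $(i_\alpha,j_\alpha)$ |
| $\beta=\alpha+1$, first branch | $[1,i_\beta)$ | $(h,j_\alpha]$ | $(i_\alpha,j_\alpha)$ |
| $\beta=\alpha+1$, second branch | $[i_\beta,h)$ | $(j_\alpha,N]$ | $(i_\beta,j_\beta)$ |

In each branch, either $i\in U$, or $U=\emptyset$ and $i=h$. Likewise, either $j\in W$, or $W=\emptyset$ and $j=h$. The pairs $(i_k,j_k)$ with $k<\alpha$ lie inside the left part of the first branch. Those with $k>\beta$ lie inside the right part of the last branch. Call a branch *full* if both its parts are nonempty, and *one-sided* otherwise.

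**Step 2: The control law.** Set
$$u_h=z_hx_h+\sum_{v<h}\varphi_vu_v,\qquad u_v=z_vx_v+y_v\quad(v\ne h),$$
with $y_v$ defined in each branch as follows.

- For $v\in U$, let $y_v=0$ if $v$ is one of the $i_k$, and $y_v=u_{v-1}$ otherwise.
- For $v\in W$, let $y_v=\gamma_vu_h+u_{v-1}$ if $v-1$ belongs to $W$ and is not one of the $j_k$. Otherwise let $y_v=\gamma_vu_h$.

Cut the loop at the hub, treating the applied signal $u_h$ as an external input. Each agent in $U$ then has exactly one source. Tracing sources leads down to the nearest $i_k$, then to $j_k$, down to $i_{k+1}$, and so on until the bridge. Each agent in $W$ has exactly one outlet. Following outlets leads up to the nearest $j_k$, then to $i_k$, up to $j_{k-1}$, and so on until the bridge. The cut system is therefore acyclic, with characteristic polynomial $s\prod_{v\ne h}(s-z_v)$.

Suppose that the $z_v$ within a branch are distinct and nonzero. Write $\Pi_U$ and $\Pi_W$ for the products of $s-z_v$ over its parts. We claim that, for each nonempty part,
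$$\sum_{v\in U}\varphi_vu_v=\frac f{\Pi_U}\,x_j,\qquad E_{ij}x_j=\frac g{\Pi_W}\,u_h,\tag{9}$$
where $f$ and $g$ can be any polynomials with $\deg f<|U|$ and $\deg g<|W|$.

Indeed, up to a nonzero constant, an agent $v$ on one of the routes above contributes the factor $s/(s-z_v)$ if it is entered through $y_v$ and left through $u_v$. Otherwise it contributes $1/(s-z_v)$, and this is always the case next to the bridge. The transfer function between $v$ and the bridge is thus strictly proper, with simple poles exactly at the $z_w$ on its route.

When ordered by route length, these functions have a triangular matrix of residues with nonzero diagonal. They therefore form a basis of the strictly proper functions with denominator $\Pi_U$, or $\Pi_W$, respectively. This proves (9), and shows that the weights $\varphi_v,\gamma_v$ depend continuously on $f$, $g$ and the $z_v$.

A full branch contributes $fg/(\Pi_U\Pi_W)$ to the loop transfer function. We can make $fg$ equal to any fixed polynomial of degree $|U|+|W|-2$ whose roots are all real.

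**Step 3: Choosing the polynomials.** We compute the closed-loop polynomial $\chi$ by (F1). There are three cases.

*Case 1: at most one full branch and at most one one-sided branch.* Let $\Pi_0$ be the product of $s-z_v$ over the one-sided branch, or $\Pi_0=1$ if there is none. Fix its roots to be distinct and positive. The hub's own state and this branch together contribute $\psi/(s\Pi_0)$ to the loop, where
$$\psi=z_h,\qquad\psi=z_h\Pi_0+f,\qquad\text{or}\qquad\psi=z_h(\Pi_0+g),$$
according as the branch is absent, has $W=\emptyset$, or has $U=\emptyset$. Put $P_0=s\Pi_0-\psi$. This monic polynomial can be prescribed freely, with continuous parameters. The only restriction is in the last alternative, where we need $z_h\ne0$. This means that the roots of $P_0$ and $\Pi_0$ must have different sums.

If there is no full branch, then $\chi=P_0$. The restriction holds for $\chi$ near $s^N$, so we are done.

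Otherwise, let the full branch have denominator $\Pi_1$ and numerator $-C\nu$. Choose the monic $\nu$ so that $s\Pi_0\nu$, which has degree $N-2$, has simple real roots. Then
$$P_0\Pi_1=\chi-Cs\Pi_0\nu.$$
For $\chi=s^N$ and large $C$, the right side has $N$ simple real roots by (F3). One is zero, two are asymptotic to $\pm\sqrt C$, and the others are bounded. Give $P_0$ the zero root. If $\deg P_0\ge2$, also give it the root near $\sqrt C$ and enough of the bounded roots. The restriction on the sum then holds for large $C$. Give $\Pi_1$ the remaining roots, which are distinct and nonzero. With $C$ fixed, this factorization continues to all $\chi$ near $s^N$.

*Case 2: two one-sided branches.* Here the nonempty parts are $U=[1,h)$ and $W=(h,N]$. With $\Pi=\Pi_U\Pi_W$,
$$\chi=s\Pi-(z_h\Pi_U+f)(\Pi_W+g).$$
The first factor in parentheses is an arbitrary polynomial of degree at most $|U|$. The second is an arbitrary monic polynomial of degree $|W|$.

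Fix $\Pi=s^{N-1}-C\nu$, where $\nu$ is monic of degree $N-2$ with distinct positive roots and $C$ is large. By (F3), the roots of $\Pi$ are real, distinct and nonzero. At $\chi=s^N$, the polynomial $s\Pi-\chi=-Cs\nu$ has degree $N-1$ and simple real roots. It therefore splits continuously into the two required factors for nearby $\chi$.

*Case 3: two full branches.* Let the branches have numerators $n_1,n_2$ and denominators $\Pi_1,\Pi_2$. With $P_l=\Pi_l-n_l$,
$$\chi=(s-z_h)\Pi_1\Pi_2-s(n_1\Pi_2+n_2\Pi_1)=-z_h\Pi_1\Pi_2+s(P_1P_2-n_1n_2).\tag{10}$$
Take $n_1=\frac C2\nu_1$ and $n_2=-2C\nu_2$, where the $\nu_l$ are monic and $\nu_1\nu_2$ has $N-5$ distinct positive roots. At $z_h=0$, the equation $\chi=s^N$ becomes
$$P_1P_2=s^{N-1}-C^2\nu_1\nu_2.$$
Apply (F3). Give $P_1$ the roots near those of $\nu_1$ and the two real roots asymptotic to $\pm\sqrt C$. Give $P_2$ the roots near those of $\nu_2$ and the conjugate pair asymptotic to $\pm\mathrm i\sqrt C$. These factors are real and coprime.

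Set $\Pi_l=P_l+n_l$, of degree $D_l$. As $C\to\infty$, we have $\Pi_1/C\to-\nu_1/2$ and $\Pi_2/C\to-\nu_2$. We also have
$$C^{-D_1/2}\Pi_1(\sqrt Cs)\to s^{D_1-2}(s^2-\tfrac12),\qquad C^{-D_2/2}\Pi_2(\sqrt Cs)\to s^{D_2-2}(s^2-1).$$
As in the proof of (F3), each $\Pi_l$ has real, distinct, nonzero roots for large $C$.

Fix such a $C$. The differential of (10) with respect to $(z_h,\Pi_1,\Pi_2)$ is
$$-\delta z_h\,\Pi_1\Pi_2+s(P_2\,\delta\Pi_1+P_1\,\delta\Pi_2).$$
It is invertible: evaluation at $s=0$ determines $\delta z_h$, and (F2) determines the rest. The inverse function theorem now gives a local assignment. ∎

## Appendix E: Proof of Corollary 1

Both counts are standard [11, 12]. We include them for completeness.

**Upper bound.** Join the middle agent of $[1,N]$ to all the others, directing each edge toward the larger label. Recurse on the two remaining intervals. Each agent is joined to at most $\log_2N$ previously selected middle agents, so there are at most $N\log_2N$ edges. The first selected agent that lies in a given interval is a hub of that interval. Theorem 3 applies.

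**Lower bound.** Let $\phi(N)$ be the least number of edges in an ADG on $[1,N]$ in which all pairs $i<j$ are at most three hops apart. Theorem 2 gives $\ell_N\ge\phi(N)$. Labels increase along paths, so each interval inherits the three-hop property.

For even $b$, divide $[1,b^2]$ into $b$ intervals of length $b$. Call an agent *internal* if all its edges stay in its own interval.

- If at least $b/2$ intervals have no internal agent, then at least $b^2/4$ edges join different intervals.
- Otherwise, at least $b/2+1$ intervals have one. A path of at most three edges between internal agents of two such intervals must contain an edge joining those two intervals. This gives at least $\binom{b/2+1}2\ge b^2/8$ edges.

Thus $\phi(b^2)/b^2\ge\phi(b)/b+1/8$, and so $\phi(N_0)\ge rN_0/8$ for $N_0=2^{2^r}$. For general $N$, take $r=\lfloor\log_2\log_2N\rfloor$. Disjoint intervals of length $N_0$ cover at least half of $[1,N]$, which gives $\phi(N)\ge rN/16$. ∎

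## Appendix F: Proof of Theorem 4

Let $Y_i$ be the $md_i\times n\delta_i$ submatrix of $\tilde K$ whose rows are the actions received by agent $i$ and whose columns are the states it does not sense. By [1, Theorem 1], $\tilde K\in\mathcal M$ if and only if, for every $i$, the rows of agent $i$ restricted to those columns lie in the row space of $Y_i$. This is the equation $\tilde K=K+L\tilde K$ read row by row.

**Sufficiency.** For an eigenvalue of $A$ of modulus at least one, let the rows of $Z$ form a basis of its left eigenspace. There are at most $k$ rows, and stabilizability implies that $ZB$ has full row rank. Hence $ZBG$ has full row rank for almost every $G\in\mathbb R^{mN\times k}$.

Choose $G$ with this property for all such eigenvalues. Choose it also so that, for every $i$, the submatrix $G_{(i)}$ formed by the $md_i$ rows received by agent $i$ has full rank. Then $(A,BG)$ is stabilizable, so $\tilde K=GF$ is stabilizing for all $F$ in a nonempty open set.

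If $md_i\ge k$, the rows of $G_{(i)}$ span $\mathbb R^k$, and agent $i$ satisfies the row-space condition for every $F$. Otherwise (4) gives $\operatorname{rank}G_{(i)}=md_i\ge n\delta_i$. Then $Y_i$ has full column rank for almost every $F$, and the condition holds again. So some stabilizing gain $GF$ belongs to $\mathcal M$.

**Necessity.** Suppose (4) fails at agent $i$, so that $g=md_i+1\le\min\{k,n\delta_i\}$. Let $\mathcal I$ consist of the $md_i$ input coordinates received by agent $i$ and one of its own input coordinates. Let $\mathcal J$ consist of $g$ state coordinates that it does not sense. The $g\times g$ submatrix $\tilde K_{\mathcal I\mathcal J}$ is singular for every $\tilde K\in\mathcal M$.

Since $m\le n$, there is a block-diagonal $B$ whose columns in $\mathcal I$ are distinct unit vectors and whose other columns vanish. Let $\mathcal I'$ be the set of $g$ actuated state coordinates. It contains a coordinate of agent $i$, so $\mathcal I'\ne\mathcal J$.

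Partition all state coordinates into $g$ sequences, each starting in $\mathcal I'$ and ending in $\mathcal J$. To do so, use singletons for $\mathcal I'\cap\mathcal J$, pair the other starting and ending coordinates, and insert all remaining coordinates into one of these pairs. Let $S$ shift each sequence forward by one place and annihilate its last coordinate. Put $A=2I+S$.

The pair $(A,B)$ is controllable, and the only eigenvalue of $A$ has geometric multiplicity $g\le k$. For any $\tilde K\in\mathcal M$, singularity of $\tilde K_{\mathcal I\mathcal J}$ gives a nonzero $\xi$ supported on $\mathcal J$ with $B\tilde K\xi=0$. Since $S\xi=0$, we have $(A-B\tilde K)\xi=2\xi$. Thus no ADP is stabilizing. ∎
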